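# Tight Gossip Lower Bounds for Decentralized Parameter-Free Online Learning with Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DECO-EF algorithm of Ortega and Jafarkhani stays within $O(\sqrt T)$ of the centralized Krichevsky–Trofimov (KT) regret bound, at the cost of $\Theta(T^2)$ compressed gossip substeps. We prove that this cost is optimal, among all algorithms, for each of two guarantees that their analysis provides. First, on every graph, keeping the expected overshoot of the KT bound subexponential requires $\Omega(T^2)$ substeps. If the bound is relaxed by $\Delta\|u\|$, with $1\le\Delta\le T/\log T$, the optimal cost is $\Theta(T^2/\Delta)$. Second, unless some agent is adjacent to all others, combining the optimal regret rate with $O(\sqrt T)$ expected disagreement also requires $\Omega(T^2)$ substeps. With bounded disagreement and constant communication, the optimal price of comparator adaptivity is a full logarithm instead of its square root. If only expected regret matters, $O(T\log T)$ substeps attain the KT bound up to an additive constant.

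## I. Introduction

Parameter-free learners compete with comparators of every size, so their predictions must be able to grow exponentially fast. In a network, even a rare communication error can then be expensive. This paper determines how much communication is needed to control that expense.

Consider $N$ agents on a connected graph. At Round $t$, Agent $n$ predicts a point $x_{n,t}$ in a Hilbert space $\mathcal H$ and faces a convex, $1$-Lipschitz loss $\ell_{n,t}$. With $\bar\ell_t=N^{-1}\sum_n\ell_{n,t}$, the *network regret* is

$$R_T(u)=\sum_{t=0}^{T-1}\Big(\frac1N\sum_{n=1}^N\bar\ell_t(x_{n,t})-\bar\ell_t(u)\Big).\tag{1}$$

DECO-EF [1] performs $q(t)=\lceil ct\rceil$ compressed gossip substeps after Round $t$. The proof of its main theorem [1, Sec. VI and Thm. 7] establishes

$$R_T(u)\le F_T^*(\|u\|)+\varepsilon+3X_T,\qquad \mathbf E X_T=O(\sqrt T).\tag{2}$$

Here $F_T^*(\|u\|)+\varepsilon$ is the centralized coin-betting bound, and $X_T\ge0$ is the cumulative mean distance from the local predictions to a centralized one. The authors leave open the gap between their linear schedule and constant communication.

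Two guarantees follow from (2). First, the amount by which regret *exceeds* the centralized bound has mean $O(\sqrt T)$. This yields a confidence statement through Markov's inequality. A bound on $\mathbf E R_T(u)$ does not, because regret can be exponentially negative. Second, the agents nearly agree, so the network learns one shared decision.

Our contributions are the following.

- We prove that every algorithm with the first guarantee, for the KT potential, needs a linear schedule. This holds already for two agents and one-dimensional linear losses.
- We give a tight trade-off between communication and a relaxation of the KT bound. The same algorithm attains the KT bound in expectation with $O(\log T)$ substeps per round.
- We prove that the second guarantee and the optimal regret rate, with any leading constant, force a linear schedule exactly when the graph has radius at least two.
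- On those graphs, we determine the optimal regret under bounded disagreement for every number of substeps per round, up to a factor that depends only on the graph.

Section II discusses earlier work and Section III fixes the model. Section IV presents the matching algorithms. Section V states the results, Section VI outlines the arguments, and Section VII concludes. Full proofs are in the Appendix.

## II. Related Work

*a) Parameter-free learning.* Coin betting [3] turns the KT estimator [4] into a comparator-adaptive learner. A single learner must pay a factor of order $\sqrt{\log\|u\|}$ for adaptivity [5]. We use the reward–regret duality and the random-sign arguments that are standard in this literature. DECO [2] introduced decentralized coin betting with exact messages and a linear schedule, and DECO-EF [1] is its compressed extension. Van der Hoeven et al. [6] study comparator adaptivity under bit constraints for the different criterion of joint regret.

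*b) Compressed decentralized online learning.* On bounded domains, Yang et al. [7] prove upper and lower bounds of order $\sqrt T$ with one substep per round, and Zhou et al. [8] simplify the algorithm. Yang et al. [9] close the gap in the network parameters up to logarithms. The lower bound in [7] is the closest to ours. It uses the erasure compressor to lengthen the *typical* delay, an effect that a constant number of substeps removes. We use the same compressor but exploit rare outages. We know of no earlier lower bound that forces the number of substeps per round to grow. Our algorithms borrow repeated residual compression from [10]. Interleaved learners and blockwise constant losses come from the theory of delayed prediction [11].

*c) Agreement over unreliable links.* Removing messages one at a time, last message first, is the classical coordinated-attack argument [12]. It was made quantitative for randomized protocols in [13], and consensus under randomly failing broadcasts is studied in [14]. Lemma 5 adapts the argument to real-valued predictions and to senders who know which of their messages were lost.

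**Table I.** Average number of substeps per round, for a fixed graph and compression parameter.

| Requirement | DECO-EF [1] | This paper |
|---|---|---|
| KT bound in expectation | $O(T)$ | $O(\log T)$ |
| Expected overshoot of the KT bound $O(\sqrt t)$ | $O(T)$ | $\Theta(T)$ |
| The same with slack $1\le\Delta\le T/\log T$ | $O(T)$ | $\Theta(T/\Delta)$ |
| Optimal rate and $O(\sqrt T)$ disagreement, radius $\ge2$ | $O(T)$ | $\Theta(T)$ |
| The same with radius $1$ | $O(T)$ | $O(\log T)$ |

## III. Setup

### A. Communication Graph and Compression

The graph is undirected and connected, with $N\ge2$ agents and radius $r$. Thus $r=1$ exactly when some agent is adjacent to all others. Losses are fixed in advance. After predicting, Agent $n$ observes $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$, and $q(t)$ substeps follow. The schedule is deterministic, and $Q=\sum_{t<T}q(t)$. A bar denotes an average over agents.

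In a substep, each agent chooses a payload $v\in\mathcal H$. The agent and all its neighbors see the same output $\mathcal C(\omega,v)$, where

$$\mathbf E_\omega\|\mathcal C(\omega,v)-v\|^2\le\alpha\|v\|^2.\tag{3}$$

The draws $\omega$ are independent across agents and substeps. We take $0<\alpha<1$ and put $\lambda=\log(1/\alpha)$.

An *algorithm* is any rule that computes payloads and integrable predictions from an agent's own observations and a shared random seed. It may depend on $T$, $\alpha$, and the graph.

Our upper bounds hold for every compressor satisfying (3). Our lower bounds use the *erasure compressor*, which returns $0$ with probability $\alpha$ and $v$ otherwise. They also use only *ternary losses*

$$\ell_{n,t}(x)=-c_{n,t}\langle\mathbf e,x\rangle,\qquad c_{n,t}\in\{-1,0,1\},$$

where $\mathbf e$ is a fixed unit vector. These instances satisfy the assumptions of [1].

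### B. The KT Benchmark

We normalize the endowment to $\varepsilon=1$. The KT potential, its restricted conjugate, and its bet are

$$F_t(s)=\frac{2^t\,\Gamma(\frac{t+1+s}2)\Gamma(\frac{t+1-s}2)}{\pi\,t!},\qquad F_t^*(\theta)=\sup_{0\le s\le t}\{\theta s-F_t(s)\},$$

$$\operatorname{Bet}_{t+1}(S)=\frac{F_t(\|S\|)}{t+1}\,S.$$

**Definition 1 (Overshoot and disagreement).** For a slack $\Delta\ge0$, let

$$\mathrm{Ov}_t^\Delta(u)=\mathbf E\big[R_t(u)-F_t^*(\|u\|)-\Delta\|u\|\big]_+,$$

$$\mathrm{Dis}_T=\mathbf E\sum_{t<T}\frac1N\sum_n\|x_{n,t}-\bar x_t\|.$$

By (2), DECO-EF with the KT potential has $\mathrm{Ov}_t^0(u)=O(\sqrt t)$ uniformly in $u$. With either potential considered in [1], it has $\mathrm{Dis}_T\le2\mathbf EX_T=O(\sqrt T)$.

## IV. Algorithms

### A. High-Level Idea

Both algorithms compute bets at the root of a breadth-first spanning tree of depth $r$. A sender knows its own compression error, so it can certify when its neighbors hold an accurate copy. Algorithm 1 treats every uncertified round as a lost bet. Algorithm 2 gives larger bets more time to travel.

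### B. Certified Transmission

Odd substeps carry data and even substeps carry control signals. Unused substeps have payload $0$, whose output is $0$ almost surely by (3).

To *transmit* $v$ with tolerance $\eta\in(0,1]$, the sender starts from $\hat v=0$. While $\|v-\hat v\|>\eta\|v\|/(2N)$, it uses the data payload $v-\hat v$ and adds the output to $\hat v$. It then uses the control payload $\mathbf e$ until the output is nonzero. This signal ends the transmission, and the neighbors decode $\hat v$ by summing the data outputs. Each agent's transmissions follow a fixed order, so counting signals identifies them.

In a *downcast*, the root transmits a vector and every other internal node retransmits what it decodes from its parent. The root's own copy is the vector decoded by its children.

In an *upcast*, each agent has an input in the unit ball. It waits for its children, adds their decoded vectors to $1/N$ times its input, and transmits the sum. The root instead projects its sum onto the unit ball.

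Each operation uses at most $N$ transmissions, of which at most $r$ occur in succession.

### C. Updates

**Algorithm 1** (given $T$ and $\Delta$). Put $\eta=1/(12T^2)$ and

$$k=\big\lceil\lambda^{-1}\big(\log(1440N^3T^6)+3T/\Delta\big)\big\rceil,\qquad q=10rk.$$

The root keeps a state $S_t$, with $S_0=0$, and bets $y_t=(3-t/T)\operatorname{Bet}_{t+1}(S_t)$. All agents know $y_0=0$. Round $t$ proceeds as follows.

1. Each agent predicts its copy of $y_t$, or $0$ if it has none.
2. For $5rk$ substeps, the agents upcast $-g_{n,t}$. An agent without a copy stays silent.
3. If the upcast completes, the round is *good* and $c_t$ is its result. Otherwise the round is *bad* and $c_t=-y_t/\|y_t\|$, with $c_t=0$ if $y_t=0$. The root sets $S_{t+1}=S_t+c_t$.
4. For $5rk$ substeps, the root downcasts $y_{t+1}$.

Transmissions still unfinished at the end of Step 2 or Step 4 are discarded.

**Algorithm 2** (given $T$ and a constant schedule $q\ge1$). For each level $j\ge0$, put

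$$M_j=(4NT)^{2^j},\quad \eta_j=M_j^{-2},\quad k_j=\lceil9\lambda^{-1}\log M_j\rceil,\quad h_j=\lceil15rk_j/q\rceil.$$

The root runs cycles $i=0,1,\dots$, beginning at Round $0$ and level $0$. Each level has two fresh bettors, which serve alternate cycles. A bettor that has been fed $m$ outcomes with sum $S$ has potential $F_m(\|S\|)$ and bets $\operatorname{Bet}_{m+1}(S)$.

Suppose that Cycle $i$ starts in Round $s_i$ at level $j$, with bet $b_i$. Its *block* is the set of rounds $I_i=[s_i+h_j,s_i+3h_j)$.

1. The root downcasts $b_i$, $s_i\mathbf e$, and $j\mathbf e$ with tolerance $\eta_j$. Before relaying, an agent decodes all three and recovers $s_i$ and $j$ exactly by rounding.
2. An agent that has them before $I_i$ begins predicts its copy of $b_i/|I_i|$ throughout $I_i$. The default prediction is $0$.
3. Once it has finished its part of the downcast and Round $s_i+h_j$ has begun, Agent $n$ joins an upcast with tolerance $\eta_j$. Its input is the mean of $-g_{n,t}$ over $I_{i-1}$, or $0$ if $i=0$.
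4. If $I_{i-1}$ belongs to level $j$, the root feeds the result to that block's bettor. If this bettor's potential now exceeds $M_j$, the next cycle has level $j+1$.
5. The next cycle starts in the first round $s\ge s_i+2h_j$ before which the upcast has finished.

The blocks are disjoint, and a bettor is always fed before it bets again.

## V. Main Results

The first pair of results concerns regret alone.

**Theorem 1 (Overshoot lower bound).** There is an absolute constant $C$ with the following property. Let $A\ge1$, $\Delta\ge0$, and $k=\lceil C(\Delta+\log(AN))\rceil$. Suppose that an algorithm using the erasure compressor satisfies

$$\mathrm{Ov}_t^\Delta(u)\le Ae^{t/32}$$

for all $t\le T$, all $u$, and all ternary losses. Then

$$\sum_{s=t}^{t+k-1}q(s)\ge\frac{t}{21N\lambda}\qquad\text{whenever }10k\le t\le T-k.$$

In particular, $Q\ge T^2/(126N\lambda k)$ if $T\ge20k$.

**Theorem 2 (Overshoot upper bound).** Let $1\le\Delta\le T$. Algorithm 1 uses

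$$q=O\Big(r+\frac r\lambda\Big(\log(NT)+\frac T\Delta\Big)\Big)$$

substeps per round. For all $1\le t\le T$ and all $u$, it satisfies

$$\mathrm{Ov}_t^\Delta(u)\le4,\qquad \mathbf ER_t(u)\le F_t^*(\|u\|)+3.$$

If $r=1$, all agents make identical predictions.

Theorem 1 with $\Delta=0$ shows that the schedule of DECO-EF has the optimal order for its overshoot guarantee. For $1\le\Delta\le T/\log T$, the two theorems give the optimal cost $Q=\Theta(T^2/\Delta)$ on every fixed network. Taking $\Delta=T$ in Theorem 2 gives the KT bound in expectation with $q=O(\log T)$, so the positive part in Theorem 1 cannot be dropped.

The second pair of results does not depend on the potential or its leading constant. Call $\mathcal W\subseteq[N]$ a *witness set* if every agent is at distance at least two from some member of $\mathcal W$. Such a set exists exactly when $r\ge2$. Let $\kappa$ be the minimum, over witness sets, of the number of agents that have a neighbor in $\mathcal W$. Always $\kappa\le N$. If the diameter is at least three, $\kappa$ is at most twice the maximum degree.

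**Theorem 3 (Lower bound under agreement).** Let $r\ge2$ and $A>0$. Suppose that an algorithm using the erasure compressor has $\mathbf ER_T(0)\le A$ and $\mathrm{Dis}_T\le A$ on all ternary losses. If

$$L:=\log\frac{U\sqrt T}{A}\ \ge\ 4\log\frac{24N}{1-\alpha},$$

then there are ternary losses for which

$$\mathbf ER_T(U\mathbf e)\ge\frac U{26}\min\Big\{T,\ \max\Big\{\sqrt{TL},\ \frac{TL}{\sqrt{\kappa\lambda Q}}\Big\}\Big\}.$$

**Corollary 1 (Linear schedules are necessary).** Let $r\ge2$. Suppose that, for a constant $C$ and all $T$, $u$, and ternary losses, an algorithm using the erasure compressor satisfies

$$\mathrm{Dis}_T\le C\sqrt T,\qquad \mathbf ER_T(u)\le C\sqrt T+C\|u\|\sqrt{T\log(2+T\|u\|)}.$$

Then $Q\ge T^2/((60C)^4\kappa\lambda)$ for all sufficiently large $T$.

Both versions of DECO-EF satisfy these hypotheses [1, Cor. 1 and Thm. 7]. By Theorem 2, no quadratic lower bound holds when $r=1$.

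**Theorem 4 (Upper bound under agreement).** Algorithm 2 has $\mathrm{Dis}_T\le1$. For an absolute constant $C$, every $u$, and $L'=\log(4NT(1+\|u\|))$,

$$\mathbf ER_T(u)\le6+C\sqrt r\,\|u\|\min\Big\{T,\ \sqrt{TL'}+L'\sqrt{\frac T{\lambda q}}\Big\}.$$

Take $A=6$ and $Q=qT$ in Theorem 3. Once $T$ is large in terms of $N$ and $\alpha$, Theorems 3 and 4 match within $O(\sqrt{r\kappa})$ for every $q$ and every $\|u\|\ge1$. With the larger budget $A=C\sqrt T$ of [1], Theorem 3 still applies to all comparators above a constant size. For constant $q$, it forces regret of order $\|u\|\min\{T,\sqrt T\log\|u\|\}$.

## VI. Analysis

This section explains the arguments, which the Appendix carries out.

### A. The KT Bound Leaves No Reserve

When all agents see the same fair signs, expected wealth is a martingale. So is the KT potential. An algorithm that nearly dominates the potential therefore cannot exceed it by much on average. A stopping argument finds a history on which the potential is exponentially large and the expected wealth is at most a constant multiple of it.

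### B. Growth During an Outage

Suppose that all messages are then erased for $k$ rounds. Each agent still sees its own gradients, but cannot tell whether another agent's gradients cancel them. We show that a network which avoids debt can multiply its wealth by at most $O(Nk^2)$ in this situation. The KT potential grows exponentially in $k$. A short outage thus causes an exponentially large overshoot, so it must be exponentially unlikely. This requires $\Omega(t)$ substeps within those $k$ rounds.

### C. From Agreement to Delay

When $r\ge2$, every broadcast is invisible to some agent. Erasing recent messages one at a time therefore connects a typical run to an outage, through runs that some agent cannot distinguish. Small expected disagreement limits the change in prediction along this chain. To compete at scale $e^L$, the network effectively acts with a delay of $\Omega(L)$ substeps. Combining this delay with the usual $\sqrt L$ price of adaptivity gives Theorem 3.

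### D. The Matching Upper Bounds

In Algorithm 1, a bad round costs only $2\|u\|$ beyond the KT bound, because the root has already written off the bet. In Algorithm 2, a level ends only after a large gain, which is never staked again. That gain pays for the longer blocks against all small comparators.

## VII. Conclusion

The quadratic communication of DECO-EF cannot be reduced while keeping either its KT overshoot guarantee or, when $r\ge2$, its combination of optimal rate and agreement. In each case we have found the optimal trade-off when less communication is available.

The lower bounds are worst-case over the compressor class (3), and they count substeps reserved in advance. They do not cover deterministic compressors or schedules that retransmit until success. We have not optimized the dependence on the graph. We also do not determine whether $o(\log T)$ substeps per round can attain the exact KT bound in expectation.

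## Appendix: Proof Details

### a) Coin betting and communication

We use two known inequalities. For any $y,u\in\mathcal H$, [1, Lemma 14] gives

$$\frac1N\sum_n\bar\ell_t(x_{n,t})-\bar\ell_t(u)\le\langle\bar g_t,y-u\rangle+\frac3N\sum_n\|x_{n,t}-y\|.\tag{4}$$

For $\|S\|\le t$ and $\|c\|\le1$, the KT betting inequality ([3]; see also the proof of [1, Thm. 4]) is

$$\langle c,\operatorname{Bet}_{t+1}(S)\rangle\ge F_{t+1}(\|S+c\|)-F_t(\|S\|).\tag{5}$$

Note that $F_0(0)=1$ and $\|\operatorname{Bet}_{t+1}(S)\|\le F_t(\|S\|)$. The Gamma recurrence gives

$$F_{t+1}(s\pm1)=\Big(1\pm\frac s{t+1}\Big)F_t(s),\tag{6}$$

and hence $F_t(t)\le2^t$.

**Lemma 1 (KT estimates).** The function $F_t$ is even and convex. On $[0,t]$,

$$0\le(\log F_t)'\le t,\qquad F_t(s)\ge\frac{1}{2\sqrt{t+1}}\exp\frac{s^2}{2(t+1)}.$$

*Proof.* The trigamma bound $\psi'(x)\ge1/x$ gives $(\log F_t)''\ge1/(t+1)$. Also $(\log F_t)'(0)=0$ and $(\log F_t)'(t)=\sum_{j<t}1/(2j+1)\le t$. Finally, Wallis' inequality gives $F_t(0)=\frac2\pi\int_0^{\pi/2}\sin^tx\,dx\ge\sqrt{2/(\pi(t+1))}$. ∎

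**Lemma 2 (Certified transmission).** Let $k\ge1$ be an integer. Given the history at its start, a transmission lasts more than $5k$ substeps with probability at most $5N^2\eta^{-2}\alpha^k$. Every copy delivered by a downcast of $y$ is within $\eta\|y\|$ of $y$. The result of a completed upcast is within $\eta$ of the mean input.

*Proof.* Put $\theta=\eta/(2N)$. By (3), the squared residual after $k$ data substeps, restricted to the event that the data stage is unfinished, has mean at most $\alpha^k\|v\|^2$. That event therefore has probability at most $\alpha^k/\theta^2$. Also by (3), the payload $\mathbf e$ has output $0$ with probability at most $\alpha$. Except with probability $\alpha^k(\theta^{-2}+1)$, the transmission thus takes at most $4k+1$ substeps, including one for alignment.

Induction along the tree bounds the downcast error by $((1+\theta)^r-1)\|y\|$. It bounds the upcast error by $(1+\theta)^r-1$ times the mean input norm. Now $(1+\theta)^r-1\le e^{\eta/2}-1\le\eta$, and projection does not increase the error. ∎

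### b) Overshoot lower bound

For ternary losses, identify each prediction with its component along $\mathbf e$. Define

$$S_t=\sum_{s<t}\bar c_s,\qquad W_t=\sum_{s<t}\bar c_s\bar x_s,$$

so that $R_t(\theta\mathbf e)=\theta S_t-W_t$. Assume the hypothesis of Theorem 1 and put $a_t=Ae^{t/32}$. For $t\le T$,

$$\mathbf E[-W_t]_+\le a_t,\tag{7}$$

$$\mathbf E[F_t(z)-W_t]_+\le a_t\qquad\text{if }0\le z\le S_t-\Delta.\tag{8}$$

For (7), take $u=0$ and use $F_t^*(0)\le0$. For (8), take $u=\theta\mathbf e$ with $\theta=F_t'(z)\ge0$. Then $F_t^*(\theta)=\theta z-F_t(z)$, so

$$R_t(u)-F_t^*(\theta)-\Delta\theta=\theta(S_t-\Delta-z)+F_t(z)-W_t.$$

**Lemma 3 (A history with little reserve).** There are absolute constants $t_0$ and $K\ge1$ such that, for every $t_0\le t\le T$, some sequence of $t$ signs, given to all agents, satisfies

$$t/2\le S_t\le2t/3,\qquad \mathbf EW_t\le KA\,F_t(S_t).$$

*Proof.* Give all agents the sign $\xi_s$ in Round $s$, and let $w_t(\xi)=\mathbf EW_t$ with the signs fixed. The mean of $\bar x_t$ depends only on earlier signs. Hence $w_t$ is a mean-zero martingale under the law $P_0$ of independent fair signs. By (7), $w_t\ge-a_t$.

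By (6), $F_t(S_t)$ is the density, on the first $t$ signs, of the KT law $P_1$ with respect to $P_0$. This law is the $\mathrm{Beta}(\frac12,\frac12)$ mixture of i.i.d. coins. Under it, $S_t/t$ converges almost surely to a limit with positive density on $(-1,1)$. We can therefore fix $t_0\ge1$ and $p_0>0$ such that

$$\tau=\min\{s\ge t_0:S_s\notin[s/2,2s/3]\}$$

has $P_1(\tau=\infty)\ge p_0$.

For $s>t_0$, Hoeffding's inequality gives $P_0(\tau=s)\le P_0(S_{s-1}\ge(s-1)/2)\le e^{-(s-1)/8}$. Optional stopping at $\min\{\tau,t\}$ yields

$$\mathbf E_0[w_t\mathbf 1_{\tau>t}]=-\mathbf E_0[w_\tau\mathbf 1_{\tau\le t}]\le a_{t_0}+\sum_{s>t_0}a_se^{-(s-1)/8}=C_0A,$$

where $C_0\ge1$ is an absolute constant. On the other hand, $\mathbf E_0[F_t(S_t)\mathbf 1_{\tau>t}]=P_1(\tau>t)\ge p_0$. Some sequence with $\tau>t$ thus has $w_t\le(C_0/p_0)A\,F_t(S_t)$. ∎

**Lemma 4 (Quadratic growth during an outage).** Fix ternary losses before Round $t$, and let $1\le k\le T-t$. Let $\mathcal O$ be the event that every message of Rounds $t,\dots,t+k-1$ is erased, and let $p=\Pr(\mathcal O)$. If all coefficients in these rounds equal $1$, then

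$$\mathbf E[W_{t+k}\mid\mathcal O]+\frac{a_{t+k}}p\le3Nk^2\Big(\mathbf EW_t+\frac{a_{t+k}}p\Big).$$

*Proof.* Consider an arbitrary continuation, in which Agent $n$ receives the coefficient sequence $\sigma_n\in\{-1,0,1\}^k$. For $0\le i\le k$, put

$$V_i=\mathbf E[W_{t+i}\mid\mathcal O]+a_{t+k}/p.$$

By (7), $V_i\ge0$. Since $W_t$ is independent of $\mathcal O$, we have $V_0=\mathbf EW_t+a_{t+k}/p$ for every continuation.

On $\mathcal O$, an agent observes only its own part of the continuation. For $i<k$, it follows that

$$\phi_i:=\mathbf E[\bar x_{t+i}\mid\mathcal O]=\frac1N\sum_nf_{n,i}(\sigma_n),$$

where $f_{n,i}$ depends only on the first $i$ entries of its argument. We have $V_{i+1}=V_i+\bar c_{t+i}\phi_i$, and either value $\bar c_{t+i}=\pm1$ may come next. Thus $|\phi_i|\le V_i$. Consequently, $|\phi_i|\le V_0$ if all average coefficients in the continuation vanish, and $|\phi_i|\le2V_0$ if at most one is nonzero.

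Let $\rho_j$ consist of $j$ ones followed by zeros. Fix distinct agents $n,m$. Give $-\rho_j$ to Agent $m$, give either $\rho_j$ or $\rho_{j+1}$ to Agent $n$, and give zeros to all others. The first continuation has no nonzero average coefficient, and the second has one. Subtracting their values of $\phi_i$ gives

$$|f_{n,i}(\rho_{j+1})-f_{n,i}(\rho_j)|\le3NV_0.$$

Sum over $j<i$, average over $n$, and use $|\phi_i|\le V_0$ for the all-zero continuation. The all-one continuation then has $\phi_i\le(1+3Ni)V_0$. Hence

$$V_k\le\big(1+k+\tfrac32Nk(k-1)\big)V_0\le3Nk^2V_0.\qquad∎$$

*Proof of Theorem 1.* By Lemma 1, there is an absolute $t_1\ge t_0$ such that $F_t(t/2)\ge e^{t/9}$ for all $t\ge t_1$. Put $d=\lceil\Delta/2\rceil$. Since $\log(AN)\ge\log2$, a sufficiently large absolute $C$ ensures

$$k\ge d,\qquad 10k\ge t_1,\qquad (4/3)^k4^{-d}\ge6KANk^2.$$

Let $10k\le t\le T-k$. Take the history from Lemma 3 and continue it with $k$ rounds of ones. Put $z=S_t+k-2d$, so that $0\le z\le S_{t+k}-\Delta$.

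To estimate $F_{t+k}(z)$, apply (6) along $d$ downward steps and then $k-d$ upward steps, starting from $S_t$. A downward step starts at a position at most $2t/3$, so its factor is at least $1/3$. An upward step starts at a position at least $0.4t$ and has denominator at most $1.1t$, so its factor is at least $4/3$. Therefore

$$F_{t+k}(z)\ge(4/3)^k4^{-d}F_t(S_t)\ge6KANk^2F_t(S_t).$$

Conversely, (8) and Lemmas 3 and 4 give

$$F_{t+k}(z)\le\mathbf E[W_{t+k}\mid\mathcal O]+\frac{a_{t+k}}p\le3Nk^2\Big(KA\,F_t(S_t)+\frac{a_{t+k}}p\Big).$$

Thus $a_{t+k}/p\ge KA\,F_t(S_t)\ge Ae^{t/9}$. Since $a_{t+k}\le Ae^{t/16}$,

$$N\lambda\sum_{s=t}^{t+k-1}q(s)=\log\frac1p\ge\frac t9-\frac t{16}\ge\frac t{21}.$$

If $T\ge20k$, the rounds in $[T/2,T)$ contain at least $T/(3k)$ disjoint windows of length $k$. Summing over them bounds $Q$. ∎

### c) Overshoot upper bound

*Proof of Theorem 2.* Let $B$ count the bad rounds. By Lemma 2, given the history before the downcast of its bet, a round is bad with probability at most

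$$\beta:=10N^3\eta^{-2}\alpha^k\le T^{-2}e^{-3T/\Delta}.$$

Hence $\mathbf EB\le1/(20T)$. A union bound over sets of $\lceil\Delta/3\rceil$ rounds gives

$$\Pr(B\ge\Delta/3)\le(T\beta)^{\lceil\Delta/3\rceil}\le e^{-T}.\tag{9}$$

In a good round $s$, every agent has played a copy of $y_s$, and $\|c_s+\bar g_s\|\le\eta$. By (4), the regret of that round is at most

$$\langle c_s,u-y_s\rangle+4\eta\|y_s\|+\eta\|u\|.$$

In a bad round, Lipschitzness and the choice of $c_s$ bound it by

$$(1+\eta)\|y_s\|+\|u\|\le\langle c_s,u-y_s\rangle+\eta\|y_s\|+2\|u\|.$$

Write $\Phi_s=F_s(\|S_s\|)$. By (5) and summation by parts,

$$\sum_{s<t}\langle c_s,y_s\rangle\ge\sum_{s<t}\Big(3-\frac sT\Big)(\Phi_{s+1}-\Phi_s)\ge2\Phi_t-3+\frac1T\sum_{s=1}^{t-1}\Phi_s.$$

The last sum absorbs the terms $4\eta\|y_s\|\le\Phi_s/T$, since $y_0=0$. Put $Z=T\eta+2B$. Summing over rounds, and also using $R_t(u)\le R_t(0)+t\|u\|$, we obtain almost surely

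$$R_t(u)\le3-2\Phi_t+\|u\|\min\{t,\|S_t\|+Z\}.\tag{10}$$

If $Z\le\Delta$, the right side is at most $3+F_t^*(\|u\|)+\Delta\|u\|$. In every case it is at most $3+t\|u\|\le3+F_t^*(\|u\|)+2^T$. Since $Z>\Delta$ implies $B\ge\Delta/3$, (9) gives $\mathrm{Ov}_t^\Delta(u)\le3+2^Te^{-T}\le4$.

For the expected regret, put $z=\mathbf E\|S_t\|$ and $z'=\min\{t,z+\mathbf EZ\}$. We have $\mathbf EZ\le1/(2T)$, so Lemma 1 gives $F_t(z')\le2F_t(z)$. Applying Jensen's inequality to (10),

$$\mathbf ER_t(u)\le3-2F_t(z)+\|u\|z'\le3+F_t^*(\|u\|).$$

If $r=1$, a downcast is a single transmission heard by everyone. All agents then play the same copy, or all play $0$. ∎

### d) Lower bound under agreement

Assume the hypotheses of Theorem 3, and use $S_t$ and $W_t$ from part b). Fix a witness set $\mathcal W$ attaining $\kappa$, and an agent $n_0\in\mathcal W$. Note that $r\ge2$ implies $N\ge4$.

Put $k=L/(2\kappa\lambda)$, and group the rounds $t<T$ by the value of $\lfloor k^{-1}\sum_{s<t}q(s)\rfloor$. This gives $\nu\le\min\{T,1+Q/k\}$ blocks of consecutive rounds. Fewer than $k$ substeps separate the first and last predictions of a block.

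Draw independent fair signs $\xi_1,\dots,\xi_\nu$. During Block $i$, give Agent $n_0$ the coefficient $0$ and every other agent the coefficient $\xi_i$. With the expectation also taken over the signs, put $\delta_t=\mathbf E\,N^{-1}\sum_n|x_{n,t}-\bar x_t|$. Then $\sum_t\delta_t\le A$.

**Lemma 5 (Agreement forces delay).** For every $t<T$,

$$\mathbf E[\bar c_t\bar x_t]\le\frac{2Ne^{L/2}}{1-\alpha}\,\delta_t.$$

*Proof.* Let $t$ lie in Block $i$, which starts at Round $s$. Consider the erasure indicators, in Rounds $s,\dots,t-1$, of the $\kappa$ agents with a neighbor in $\mathcal W$. List these $M\le\kappa k$ indicators in reverse order of time, breaking ties arbitrarily.

In Run $j$, force the first $j$ listed messages to be erased and leave all other randomness unchanged. The law of this run is the original law conditioned on an event of probability $\alpha^j$. Hence, for every agent $n$,

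$$\mathbf E|x_{n,t}^{(j)}-\bar x_t^{(j)}|\le N\delta_t\alpha^{-j}.\tag{11}$$

Runs $j-1$ and $j$ differ in at most one indicator, belonging to some agent $m$ and some substep. Choose $n\in\mathcal W$ at distance at least two from $m$. Up to and including that substep, Agent $n$ has the same observations in both runs. From then until the prediction of Round $t$, all messages from its neighbors are erased in both runs. Its own gradients and erasure indicators are unchanged. Thus $x_{n,t}^{(j-1)}=x_{n,t}^{(j)}$, and (11) gives

$$\mathbf E|\bar x_t^{(j-1)}-\bar x_t^{(j)}|\le N\delta_t(\alpha^{-(j-1)}+\alpha^{-j}).$$

Summing over $j$ and applying (11) once more,

$$\mathbf E|\bar x_t-x_{n_0,t}^{(M)}|\le2N\delta_t\sum_{j=0}^M\alpha^{-j}\le\frac{2Ne^{L/2}}{1-\alpha}\,\delta_t.$$

In Run $M$, Agent $n_0$ has zero gradients and has heard nothing since Block $i$ began. Its prediction is independent of $\xi_i$, so $\mathbf E[\bar c_tx_{n_0,t}^{(M)}]=0$. The claim follows from $|\bar c_t|\le1$. ∎

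*Proof of Theorem 3.* Let $w(\xi)$ be the mean of $W_T$ given the signs. The bound on $\mathbf ER_T(0)$ and Lemma 5 give

$$w(\xi)+A\ge0,\qquad \mathbf E[w(\xi)+A]\le\frac{3NAe^{L/2}}{1-\alpha}.\tag{12}$$

Let $l_i$ be the length of Block $i$, and put $m=\lfloor L/10\rfloor$. Since $L\ge10$, we have $m\ge L/20$. Split the blocks into at most $m$ groups, each containing at most $H=\lceil\nu/m\rceil$ blocks. Put $Y=T/\sqrt H\ge\sqrt T$.

Within a group, $X=\sum l_i\xi_i$ is symmetric and satisfies $\mathbf EX^4\le3(\mathbf EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$X\ge\frac12\Big(\sum l_i^2\Big)^{1/2}\ge\frac{\sum l_i}{2\sqrt H}.$$

The groups are independent. So, with probability at least $(3/32)^m\ge e^{-L/4}$,

$$S_T=\Big(1-\frac1N\Big)\sum_{i=1}^\nu l_i\xi_i\ge\frac38Y.$$

By (12) and the assumption on $L$, some sign sequence in this event has

$$w(\xi)\le\frac{3NAe^{3L/4}}{1-\alpha}\le\frac{Ae^L}8=\frac{U\sqrt T}8\le\frac{UY}8.$$

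For this sequence, $\mathbf ER_T(U\mathbf e)=US_T-w(\xi)\ge UY/4$. Finally,

$$H\le1+\frac{\nu-1}m\le41\max\Big\{1,\ \min\Big\{\frac TL,\frac{\kappa\lambda Q}{L^2}\Big\}\Big\},$$

and $4\sqrt{41}<26$. ∎

*Proof of Corollary 1.* Take $A=C\sqrt T$, $L=T/(60C)^2$, and $U=Ce^L$. For large $T$, Theorem 3 applies and the assumed regret bound is at most $UT/30$. This forces $TL/\sqrt{\kappa\lambda Q}<T$, that is, $\kappa\lambda Q>L^2$. ∎

### e) Upper bound under agreement

*Proof of Theorem 4.* Consider the cycles that start before Round $T$, and let $J$ be the level of the last one. At level $j$, every bet satisfies $\|b_i\|\le M_j$, because a larger potential ends the level.

Call a cycle at level $j$ *slow* if one of its at most $4N$ transmissions lasts more than $5k_j$ substeps. By Lemma 2, this has conditional probability at most

$$20N^3M_j^4\alpha^{k_j}\le M_j^{-2}.$$

If the cycle is not slow, every agent obtains the bet in time and $s_{i+1}=s_i+2h_j$. The event $\mathcal S$ that some cycle is slow has probability at most $TM_0^{-2}\le1/T$.

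Let $y_t=b_i/|I_i|$ on $I_i$, and let $y_t=0$ outside the blocks. Outside the blocks, all agents predict $0$. For $t\in I_i$, the mean of $\|x_{n,t}-y_t\|$, given the history at the start of Cycle $i$, is at most

$$\eta_jM_j+M_j^{-2}M_j\le\frac1{4T}.$$

The blocks are disjoint and each is determined when its cycle starts, so $\mathbf E\sum_{t<T}N^{-1}\sum_n\|x_{n,t}-y_t\|\le1/4$. This gives $\mathrm{Dis}_T\le1$. By (4), it also gives

$$\mathbf ER_T(u)\le1+\mathbf E\Lambda(u),\qquad \Lambda(u):=\sum_{t<T}\langle\bar g_t,y_t-u\rangle.$$

Put $c_i^\circ=-|I_i|^{-1}\sum_{t\in I_i,\,t<T}\bar g_t$. Block $I_i$ contributes $\langle c_i^\circ,|I_i|u-b_i\rangle$ to $\Lambda(u)$. Let $c_i$ be the outcome fed to its bettor before Round $T$, or $c_i^\circ$ if none was fed. Only a bettor's last block can be unfed. Fed blocks lie in $[0,T)$ and have $\|c_i-c_i^\circ\|\le\eta_j$. Replacing every $c_i^\circ$ by $c_i$ therefore costs at most

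$$T\|u\|M_0^{-2}+TM_0^{-1}\le\|u\|+1.$$

Consider a bettor at level $j$ with $m$ blocks, outcome sum $S=\sum c_i$, and final potential $\Phi=F_m(\|S\|)$. By (5), its contribution is at most

$$2h_j\|u\|\|S\|+1-\Phi,$$

and $\Phi\le2M_j$. If $h_j\ge T$, its blocks lie beyond the horizon and $S=0$. Otherwise $m+1\le3T/h_j$, and Lemma 1 gives

$$\|S\|^2\le2(m+1)\log\big(4M_j\sqrt{m+1}\big)\le12\frac T{h_j}\log M_j.$$

In both cases, $2h_j\|S\|\le7\sqrt{Th_j\log M_j}$. Since $\log M_j$ doubles with each level and $h_j$ is nondecreasing, these terms sum over all bettors to at most $48\sqrt{Th_J\log M_J}$.

At each level $j<J$, one bettor finishes with $\Phi>M_j\ge2$. The terms $1-\Phi$ thus sum to at most $4-M_{J-1}$, where $M_{-1}:=0$.

Each round outside the blocks contributes at most $\|u\|$. Off $\mathcal S$, the gaps between blocks have total length $h_0+\sum_{j<J}(h_{j+1}-h_j)=h_J$. There are then at most $\min\{T,h_J\}\le\sqrt{Th_J}$ such rounds. Altogether,

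$$\Lambda(u)\le5-M_{J-1}+\|u\|\big(50\sqrt{Th_J\log M_J}+T\mathbf 1_{\mathcal S}\big).\tag{13}$$

Applying (13) at $u=0$ also gives

$$\Lambda(u)\le\Lambda(0)+T\|u\|\le5-M_{J-1}+T\|u\|.\tag{14}$$

In particular, $\mathbf ER_T(u)\le6+T\|u\|$.

If $M_{J-1}\ge T\|u\|$, then (14) gives $\Lambda(u)\le5$. Otherwise either $J=0$ or $M_J=M_{J-1}^2<(T\|u\|)^2$, so

$$\log M_J\le2L',\qquad h_J\le16r+\frac{270\,rL'}{\lambda q}.$$

Substituting these bounds in (13) and using $\Pr(\mathcal S)\le1/T$ completes the proof. ∎

## References

[1] T. Ortega and H. Jafarkhani, "Decentralized parameter-free online learning with compressed gossip," arXiv:2605.27831, 2026.

[2] T. Ortega and H. Jafarkhani, "Decentralized parameter-free online learning," arXiv:2510.15644, 2025.

[3] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[4] R. Krichevsky and V. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 1981.

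[5] M. Streeter and H. B. McMahan, "No-regret algorithms for unconstrained online convex optimization," *NeurIPS*, 2012.

[6] D. van der Hoeven, H. Hadiji, and T. van Erven, "Distributed online learning for joint regret with communication constraints," arXiv:2102.07521, 2021.

[7] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.

[8] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan, "Revisiting decentralized online convex optimization with compressed communication," arXiv:2607.01665, 2026.

[9] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[10] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

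[11] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[12] J. Gray, "Notes on data base operating systems," in *Operating Systems: An Advanced Course*, Springer, 1978.

[13] G. Varghese and N. A. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Information and Computation*, 1996.

[14] P. Fraigniaud, B. Patt-Shamir, and S. Rajsbaum, "Consensus with stochastic broadcast," arXiv:2608.27336, 2026.
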